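# Gain Limits in Data-Based Synchronization: Block Diagonal LMIs and a Shapley-Value Law for Planar Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how small the static gains that synchronize $N$ identical, exponentially unstable agents can be. Let $H$ be the pinned Laplacian of a directed graph in which the leader reaches every agent. First, we show that the data-based linear matrix inequalities (LMIs) of Lopez and Müller always give agent $i$ a gain of order at least $(H^{-1})_{ii}$. Then, we consider planar agents, which have two identical decoupled axes, and gains that are scaled rotations of a common matrix. Up to factors that depend on $N$ and the model but not on the graph, the smallest such gain of agent $i$ is the exponential of its Shapley value in the game $S\mapsto-\log\det H_S$. One data-based design attains all these values simultaneously. With one input per axis, its geometric mean gain has optimal order among all static distributed gains, uniformly in $N$. Finally, we construct unweighted graphs on which the LMIs need gains of order at least $2^{N/2}$, while bounded gains synchronize planar agents. Such savings necessarily come with large transients.

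## I. INTRODUCTION

In leader-follower synchronization, each agent feeds back a weighted sum of the differences between its state and those of its neighbors. If the agents are unstable, this feedback cannot be weak. The standard designs [2], [3] use a coupling gain proportional to $1/\lambda$, where $\lambda$ is the smallest real part of an eigenvalue of the pinned Laplacian. On directed graphs, $\lambda$ can be exponentially small in the number of agents, even with unit weights.

Stabilizing gains can also be computed directly from persistently exciting data [4], [5]. Lopez and Müller [1] extended this approach to synchronization. Their LMIs use a block diagonal Lyapunov matrix and return a separate gain for each agent. Feasibility is proved by means of one large common gain. This leaves open whether separate gains can be much smaller, and whether the LMIs can find them.

Several ways of improving the dependence on the graph are known. One is to redesign the edge weights [6], [7], whereas mild heterogeneity of scalar gains was found to have little effect on vehicle strings [6]. Additional states give square-root improvements, which are optimal in the settings of [8], [9]. The closest tool to ours is Friedland's theorem [10], [11]: if all principal minors of a matrix are nonzero, a complex diagonal factor can assign its spectrum arbitrarily. Complex diagonal gains have been used to stabilize planar formations [12]. These results establish the existence of gains. We are not aware of a result that determines their size.

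In this paper, we keep the weights and the static controller structure of [1]. Suppose that the agents join the network one by one, and that each is charged the factor by which it reduces the determinant of the pinned Laplacian. We prove that the LMIs of [1] charge every agent as if it had joined last (Theorem 1). For a class of single-input agents on undirected graphs, no static gains have smaller order (Theorem 2). For planar agents with complex coupling gains, the necessary and sufficient charge is the geometric mean over all joining orders, up to factors depending on $N$ and the model (Theorem 3). This reduces the order $1/\lambda$ to $\lambda^{-1/N}$ on a fixed strongly connected graph with weak pinning. A separate construction gives an exponential gap on unweighted graphs (Theorem 4).

Section II collects definitions. Section III bounds the gains of the LMI design, and Section IV treats planar agents. Section V contains the examples, and Section VI concludes the paper.

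## II. PRELIMINARIES

### A. Notation

Let $\mathcal N=\{1,\dots,N\}$. The principal submatrix of $H$ indexed by $S\subseteq\mathcal N$ is $H_S$, with $\det H_\emptyset=1$. We write $\|\cdot\|$ for the spectral norm, $\operatorname{spr}$ for the spectral radius and $\operatorname{adj}$ for the adjugate. Matrix inequalities written with $\ge$ are entrywise, and $\succ$ refers to definiteness. For $\kappa\in\mathbb C^N$, let $D_\kappa=\operatorname{diag}_i\{\kappa_i\}$.

### B. Graph theory definitions

The followers communicate over a directed graph with weights $a_{ij}\ge0$, $a_{ii}=0$, and Laplacian $\mathcal L$. The pinning gains $g_i\ge0$ form the vector $g$ and the diagonal matrix $G$. Define $H=\mathcal L+G$ and $h_i=H_{ii}=g_i+\sum_ja_{ij}$.

**Assumption 1.** Every follower can be reached from the leader by a directed path.

Let $W_{ij}=a_{ij}/h_i$, so that $H=\operatorname{diag}_i\{h_i\}(I-W)$. Consider the Markov chain that moves from $i$ to $j$ with probability $W_{ij}$ and is killed with probability $g_i/h_i$. By Assumption 1 it is killed almost surely. Hence $\operatorname{spr}W<1$, $\det H_S>0$ and $H_S^{-1}\ge0$ for every $S$. The number $h_j(H_S^{-1})_{ij}$ is the expected number of visits to $j$, starting from $i$, before the chain leaves $S$ or is killed. Moreover, $\lambda=1/\operatorname{spr}(H^{-1})$ is the eigenvalue of $H$ with smallest real part [13].

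**Definition 1.** For $i\in S$, let
$$\phi_i(S)=\frac{\det H_{S\setminus\{i\}}}{\det H_S}=(H_S^{-1})_{ii}.$$
For an ordering $\pi$ of $\mathcal N$, let $S_i^\pi$ consist of $i$ and its predecessors. Define
$$\rho_i=\phi_i(\mathcal N),\qquad \gamma_i=\Big(\prod_\pi\phi_i(S_i^\pi)\Big)^{1/N!}.$$

Thus, $\log\gamma_i$ is the Shapley value [14] of player $i$ in the game $S\mapsto-\log\det H_S$. For each ordering, the product over $i$ telescopes. Therefore
$$\prod_i\gamma_i=1/\det H. \tag{1}$$

### C. Data-based synchronization of homogeneous agents

The followers and the leader satisfy $\dot x_i=Ax_i+Bu_i$ and $\dot x_0=Ax_0$, with $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^m$. The controllers are
$$u_i=-K_i\delta_i,\qquad \delta_i=\sum_ja_{ij}(x_i-x_j)+g_i(x_i-x_0). \tag{2}$$
The gains are *synchronizing* if $x_i-x_0\to0$ for all $i$ and all initial states. Equivalently,
$$A_c=I_N\otimes A-(H\otimes B)\operatorname{blkdiag}_i\{K_i\}$$
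is Hurwitz.

**Assumption 2.** The pair $(A,B)$ is controllable, and $A$ has an eigenvalue $\mu$ with $\alpha:=\operatorname{Re}\mu>0$.

By continuity of eigenvalues,
$$k_0:=\inf\{\|K\|:A-BK\text{ is Hurwitz}\}>0.$$

Let the columns of $U$, $X$ and $\dot X=AX+BU$ be noise-free samples from one agent. As in [1], the matrix $[U^\top\ X^\top]^\top$ has full row rank, which is ensured by a persistently exciting input [5]. With $\mathcal L_g=[-g\ \ H]$, the design of [1, Theorem 2] finds $\Lambda$, $P_i$ and $F_i$ such that
$$\begin{gathered}
(\mathcal L_g\otimes X)\Lambda=P:=\operatorname{blkdiag}_i\{P_i\}\succ0,\\
(I_{N+1}\otimes U)\Lambda=\begin{bmatrix}0\\ \operatorname{blkdiag}_i\{F_i\}\end{bmatrix},\\
(\mathcal L_g\otimes\dot X)\Lambda+\Lambda^\top(\mathcal L_g\otimes\dot X)^\top\prec0.
\end{gathered} \tag{3}$$
The gains are $K_i=-F_iP_i^{-1}$, with the sign as in the proof given there. Substituting $\dot X=AX+BU$ turns the last inequality into
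$$A_cP+PA_c^\top\prec0. \tag{4}$$
Conversely, by [1, Lemma 3], any gains and any block diagonal $P\succ0$ that satisfy (4) arise from a solution of (3).

### D. The minimum gain problem

**Problem 1.** Determine how small the norms $\|K_i\|$ can be for solutions of (3), and how much smaller they can be for other synchronizing controllers (2).

The signals $\delta_i$ are regarded as given. An agent cannot change the relative weights of its neighbors.

## III. LOWER BOUNDS FOR THE BLOCK DIAGONAL DESIGN

### A. The gains returned by the LMIs

The following bounds hold however ill-conditioned the blocks $P_i$ are.

**Theorem 1.** Let Assumptions 1 and 2 hold. There are $c,\bar c>0$, depending only on $(A,B)$, with the following properties.

1. Every solution of (3) satisfies $\|K_i\|\ge c\rho_i$ for all $i$, and $\max_i\|K_i\|\ge c/\lambda$.
2. Some solution satisfies $\|K_i\|\le\bar cN\rho_i$ for all $i$, and some solution satisfies $\max_i\|K_i\|\le\bar c/\lambda$.

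*Proof.* Take $w\ne0$ with $w^*A=\mu w^*$, and define
$$p_i=w^*P_iw>0,\qquad \theta_i=\operatorname{Re}(w^*BK_iP_iw)/p_i.$$
Evaluating (4) on the vectors $x\otimes w$, $x\in\mathbb R^N$, gives
$$(HD_\theta-\alpha I)D_p+D_p(HD_\theta-\alpha I)^\top\succ0.$$
The diagonal entries show that $\theta_i>0$. By Lyapunov's theorem, all eigenvalues of $HD_\theta$ have real part greater than $\alpha$. The nonnegative matrix $D_\theta^{-1}H^{-1}$ therefore has spectral radius less than $1/\alpha$. This radius is at least each diagonal entry, and at least $\operatorname{spr}(H^{-1})/\max_i\theta_i$. Hence
$$\theta_i>\alpha\rho_i,\qquad \max_i\theta_i>\alpha/\lambda. \tag{5}$$

To bound $\theta_i$ from above, let $A_i=A-h_iBK_i$. The $i$th diagonal block of (4) gives $Q_i:=-(A_iP_i+P_iA_i^\top)\succ0$. Thus $A_i$ is Hurwitz, and $h_i\|K_i\|\ge k_0$. The eigenvalues of $P_i^{-1}Q_i$ are positive, so
$$Q_i\preceq\operatorname{tr}(P_i^{-1}Q_i)P_i=-2\operatorname{tr}(A_i)P_i.$$
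Since $w^*Q_iw=2(h_i\theta_i-\alpha)p_i$, we obtain
$$h_i\theta_i\le\alpha-\operatorname{tr}A_i\le h_i\|K_i\|\Big(\frac{(n+1)\|A\|}{k_0}+n\|B\|\Big).$$
Together with (5), this proves the first claim.

For the second claim, take either $\beta_i=2N\rho_i$ for all $i$, or $\beta_i=2/\lambda$ for all $i$. In both cases $\operatorname{spr}(H^{-1}D_\beta^{-1})\le1/2$. In the first case this follows from $(H^{-1})_{ij}\le\rho_j$, which holds because the expected number of visits to $j$ is largest when starting from $j$.

Hence $HD_\beta-I$ has nonpositive off-diagonal entries and the nonnegative inverse $\sum_{k\ge1}(HD_\beta)^{-k}$. Such a matrix has a diagonal Lyapunov solution [13, Ch. 6]. That is, there is a diagonal $\Sigma\succ0$ with $HD_\beta\Sigma+\Sigma D_\beta H^\top\succ2\Sigma$. By controllability, there is $Y\succ0$ with
$$AY+YA^\top-2BB^\top\prec0. \tag{6}$$
For $P=\Sigma\otimes Y$ and $K_i=\beta_iB^\top Y^{-1}$, we get
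$$A_cP+PA_c^\top\preceq\Sigma\otimes(AY+YA^\top-2BB^\top)\prec0.\qquad\blacksquare$$

**Remark 1.** The same lower bounds hold for synchronizing gains $K_i=\beta_iK$ with $\beta_i>0$, including the common gains of [2], [3]. Indeed, $A-zBK$ must be Hurwitz for the real eigenvalue $z=1/\operatorname{spr}(D_\beta^{-1}H^{-1})$ of $HD_\beta$. Hence $z\|K\|\ge k_0$, and the argument for (5) applies.

### B. Agents for which no improvement is possible

For some agents, these bounds do not depend on the design method.

**Theorem 2.** Let Assumptions 1 and 2 hold, with $H=H^\top$ and $m=1$. Suppose that $\det(s_0I-A)<0$ for some $s_0\ge0$. Then all synchronizing gains satisfy $\|K_i\|\ge c\rho_i$ and $\max_i\|K_i\|\ge c/\lambda$, where $c>0$ depends only on $(A,B)$.

*Proof.* Let $a(s)=\det(sI-A)$ and $k_i(s)=K_i\operatorname{adj}(sI-A)B$. Then
$$\det(sI-A_c)=\det H\,\det Z(s),\qquad Z(s)=a(s)H^{-1}+\operatorname{diag}_i\{k_i(s)\}.$$
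The symmetric matrix $Z(s)$ is nonsingular for all $s\ge0$ and positive definite for large $s$. It is therefore positive definite at $s_0$, which means
$$\operatorname{diag}_i\{k_i(s_0)\}\succ|a(s_0)|H^{-1}.$$
Comparing diagonal entries and largest eigenvalues proves both bounds. ∎

The next section shows that the situation changes when each agent consists of two copies of the same system.

## IV. SMALLEST COUPLING GAINS FOR PLANAR AGENTS

We first express $\rho_i$ and $\gamma_i$ through closed walks. We then use this representation to bound complex diagonal scalings of $H$.

### A. Closed-walk representation of the graph indices

For nonempty $C\subseteq\mathcal N$, define $\epsilon_C\in(0,1]$ by
$$-\log\epsilon_C=\sum_{k\ge1}\frac1k\sum_{\substack{(i_1,\dots,i_k):\\ \{i_1,\dots,i_k\}=C}}W_{i_1i_2}W_{i_2i_3}\cdots W_{i_ki_1}.$$
This is the loop measure [15] of the closed walks that visit exactly $C$. Note that $\epsilon_{\{i\}}=1$. The expansion $-\log\det(I-W_S)=\sum_k\operatorname{tr}(W_S^k)/k$ gives
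$$\det(I-W_S)=\prod_{\emptyset\ne C\subseteq S}\epsilon_C. \tag{7}$$

**Lemma 1.** Under Assumption 1,
$$h_i\rho_i=\prod_{C\ni i}\epsilon_C^{-1},\qquad h_i\gamma_i=\prod_{C\ni i}\epsilon_C^{-1/|C|}. \tag{8}$$
Moreover, if $C$ and $C'$ intersect and neither contains the other, then $\epsilon_C+\epsilon_{C'}\ge1$.

*Proof.* Fix $i$. For $S\ni i$, (7) yields
$$f(S):=\frac1{h_i\phi_i(S)}=\prod_{C:\ i\in C\subseteq S}\epsilon_C.$$
In a uniformly random ordering, $i$ is the last element of $C$ with probability $1/|C|$. This proves (8).

Now take $i\in C\cap C'$. The number $f(S)$ is the probability that the chain started at $i$ leaves $S$ or is killed before returning to $i$. For $S=C\cap C'$, this event is the union of the events for $C$ and $C'$. Consequently,
$$0<f(C\cap C')\le f(C)+f(C')\le(\epsilon_C+\epsilon_{C'})f(C\cap C').\qquad\blacksquare$$

**Remark 2.** Let $\ell_i\ge2$ be the length of a shortest directed cycle through $i$. Every $C\ni i$ with $\epsilon_C<1$ has at least $\ell_i$ elements. Hence
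$$(h_i\rho_i)^{1/N}\le h_i\gamma_i\le(h_i\rho_i)^{1/\ell_i}.$$
If there is no such cycle, then $h_i\gamma_i=h_i\rho_i=1$. Thus, after normalization, $\gamma_i$ never exceeds the square root of $\rho_i$.

### B. Two results on complex diagonal scalings

Complex gains allow cancellations in the characteristic polynomial, so the Perron argument of Section III no longer applies. The next lemma limits what cancellations can achieve. The nested sets in its proof are analogous to the cycle hierarchy of Freidlin and Wentzell [16].

**Lemma 2.** For every $N$ there is $c_N>0$ such that, for every graph with $N$ followers satisfying Assumption 1 and every $\kappa\in\mathbb C^N$,
$$|\kappa_i|\ge c_N\,\gamma_i\,\min\{|z|:z\text{ is an eigenvalue of }D_\kappa H\},\qquad i\in\mathcal N.$$

*Proof.* The case $N=1$ is immediate. Replacing $(H,\kappa_i)$ by $(I-W,h_i\kappa_i)$ changes neither $D_\kappa H$ nor $|\kappa_i|/\gamma_i$, so we assume $h_i=1$ for all $i$.

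Suppose that the claim fails. Then there are an index $i_0$ and a sequence of pairs $(H,\kappa)$ such that all eigenvalues of $D_\kappa H$ have modulus at least one and $|\kappa_{i_0}|/\gamma_{i_0}\to0$. We suppress the sequence index and write $x\lesssim y$ if $x/y$ is bounded. By passing to subsequences finitely often, we assume that the bounded quantities below converge and that each minimum is attained at a fixed set.

Call $C$ a *trap* if $\epsilon_C\to0$. For every other set, $\epsilon_C$ has a positive limit. By Lemma 1, any two traps are disjoint or nested.

Let $\Delta=D_\kappa^{-1}$ and
$$p_S(s)=\frac{\det(H_S+s\Delta_S)}{\det H_S}=\prod_z\Big(1+\frac sz\Big),$$
where $z$ runs over the eigenvalues of $(D_\kappa H)_S$, and $p_\emptyset=1$. Let $\sigma_S$ be the smallest modulus of these eigenvalues. For $|S|\ge2$, let $\tau_S$ be the minimum of $\sigma_{S'}$ over nonempty $S'\subsetneq S$. We prove by induction on $|S|\ge2$ that
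$$\sigma_S\lesssim\epsilon_S^{1/|S|}\,\tau_S, \tag{9}$$
$$\tau_S\lesssim\sigma_S\quad\text{if $S$ is not a trap.} \tag{10}$$

*Step 1: the relevant scale.* Among the singletons and traps properly contained in $S$, call the maximal ones *blocks*. They partition $S$. Let $r$ be the minimum of $\sigma_C$ over the blocks $C$.

Consider a nonempty $S'\subsetneq S$. Repeated use of (10) gives a singleton or trap $S''\subseteq S'$ with $\sigma_{S''}\lesssim\sigma_{S'}$. The set $S''$ lies in a block $C$. Either $S''=C$ or (9) applies, and in both cases $\sigma_C\lesssim\sigma_{S''}$. Therefore
$$\tau_S\le r\lesssim\tau_S. \tag{11}$$
For each block, $p_C(rt)$ converges to a polynomial $q_C(t)$ with $q_C(0)=1$, because all its ratios $r/z$ have modulus at most one. For the block attaining $r$, one ratio has modulus one, so its $q_C$ is nonconstant.

*Step 2: each block acts through a scalar.* For a block $C$, the path expansion of cofactors [17] reads
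$$\operatorname{adj}(H_C+s\Delta_C)_{ij}=\sum_\omega W(\omega)\,\det H_{C\setminus\omega}\;p_{C\setminus\omega}(s).$$
Here $\omega$ runs over the sequences of distinct elements of $C$ that start at $i$ and end at $j$, and $W(\omega)\ge0$ is the product of the entries of $W$ along $\omega$. If $i=j$, the only sequence is $(i)$, with weight one.

If $C$ is a trap, then $r/\tau_C\le\sigma_C/\tau_C\to0$ by (9). Hence $p_{C\setminus\omega}(rt)\to1$ for every fixed $t\in\mathbb C$. This also holds if $C$ is a singleton. All coefficients $W(\omega)\det H_{C\setminus\omega}$ are nonnegative. Thus, whenever $q_C(t)\ne0$,
$$\big((H_C+rt\Delta_C)^{-1}\big)_{ij}=\frac{1+o(1)}{q_C(t)}\,(H_C^{-1})_{ij}. \tag{12}$$

*Step 3: connecting the blocks.* Write $H_S=H^{\rm b}-V$, where $H^{\rm b}=\operatorname{blkdiag}_C\{H_C\}$ and $V\ge0$. The matrix $E=(H^{\rm b})^{-1}V$ is nonnegative. Its row sums are at most one, because those of $H_S$ are nonnegative. Let $\bar E$ be its limit, and define
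$$Q(t)=\operatorname{blkdiag}_C\{q_C(t)I_{|C|}\},\qquad \eta=\det H_S/\det H^{\rm b}.$$
By (12) and nonnegativity, $(H^{\rm b}+rt\Delta_S)^{-1}V\to Q(t)^{-1}\bar E$. Hence, for all but finitely many $t$,
$$\eta\,p_S(rt)\to\psi(t):=\det\big(I-Q(t)^{-1}\bar E\big)\prod_Cq_C(t). \tag{13}$$
The polynomials on the left have bounded degree. They therefore converge coefficientwise, and $\psi$ is a polynomial.

Let $S_0\subsetneq S$ be the possibly empty union of the blocks with $q_C\equiv1$. As $t\to\infty$, the determinant in (13) tends to $\det(I-\bar E_{S_0})$. By (7),
$$\det(I-E_{S_0})=\det H_{S_0}/\det H^{\rm b}_{S_0}$$
is the product of $\epsilon_{C'}$ over the sets $C'\subseteq S_0$ that lie in no single block. None of these sets is a trap, so this product has a positive limit. Since $\prod_Cq_C$ is nonconstant, $\psi$ is nonconstant. The same use of (7), with $S$ in place of $S_0$, gives $\epsilon_S\lesssim\eta\le\epsilon_S$.

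*Step 4: closing the induction.* For some $1\le k\le|S|$, the coefficient of $t^k$ in $\psi$ is nonzero. The corresponding coefficient of $p_S(rt)$ has modulus at most $\binom{|S|}k(r/\sigma_S)^k$. It follows that $1\lesssim\epsilon_S(r/\sigma_S)^k$, and so
$$\sigma_S\lesssim\epsilon_S^{1/k}r\le\epsilon_S^{1/|S|}r.$$
With (11), this is (9).

If $S$ is not a trap, then $\eta$ has a positive limit. The polynomials $p_S(rt)$ then have bounded coefficients and constant term one, so their zeros stay away from the origin. This gives $r\lesssim\sigma_S$, and hence (10).

Finally, the traps containing $i_0$ form a chain. Apply (9) along this chain, from $\mathcal N$ down to $\{i_0\}$. Using $\sigma_{\{i_0\}}=|\kappa_{i_0}|$ and (8), we obtain
$$1\le\sigma_{\mathcal N}\lesssim|\kappa_{i_0}|\prod_{\text{traps }C\ni i_0}\epsilon_C^{1/|C|}\lesssim\frac{|\kappa_{i_0}|}{\gamma_{i_0}}\to0,$$
a contradiction. ∎

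We now show that this bound is attained. In the following lemma, the existence and number of solutions are due to Friedland [10], [11]. The separated scales in the proof go back to Fisher and Fuller [18]. The statements (14) and (15) are what we add.

**Lemma 3.** Under Assumption 1, there are exactly $N!$ vectors $\kappa\in\mathbb C^N$, counted with multiplicity, for which all eigenvalues of $D_\kappa H$ equal one. Each of them satisfies
$$c_N\gamma_i\le|\kappa_i|\le c_N^{1-N}\gamma_i,\qquad i\in\mathcal N. \tag{14}$$
Moreover, for each $i$, the product over these vectors is exactly
$$\prod_\kappa\kappa_i=\gamma_i^{N!}. \tag{15}$$

*Proof.* The $k$th elementary symmetric function of the eigenvalues is
$$\Phi_k(\kappa)=\sum_{|S|=k}\det H_S\prod_{j\in S}\kappa_j.$$
If $\kappa\ne0$ has support $S$, then $\Phi_{|S|}(\kappa)\ne0$. The forms $\Phi_1,\dots,\Phi_N$ thus have no common zero other than the origin. Hence $\mathbb C[\kappa]$ is a free module of rank $N!$ over $\mathbb C[\Phi_1,\dots,\Phi_N]$, and $\Phi(\kappa)=y$ has $N!$ solutions for every $y\in\mathbb C^N$. Our case is $y_k=\binom Nk$.

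In this case, $\det(D_\kappa H)=1$ and (1) give $\prod_j(|\kappa_j|/\gamma_j)=1$. Each factor is at least $c_N$ by Lemma 2, which proves (14).

Let $\Pi_i(y)$ be the product of $\kappa_i$ over the solutions of $\Phi(\kappa)=y$. It is the determinant of multiplication by $\kappa_i$ in the free module, so it is a polynomial in $y$. It divides $\prod_j\Pi_j(y)=(y_N/\det H)^{N!}$. Homogeneity then gives $\Pi_i(y)=b_i\,y_N^{(N-1)!}$ for a constant $b_i$.

To find $b_i$, take $y_k=t^{k(k-1)/2}$. For an ordering $\pi$, substitute $\kappa_{\pi(k)}=t^{k-1}\xi_k$ and divide the $k$th equation by $y_k$. The resulting equations are polynomial in $(\xi,t)$. At $t=0$ they read
$$\xi_1\cdots\xi_k\det H_{\{\pi(1),\dots,\pi(k)\}}=1,\qquad k=1,\dots,N.$$
Their solution is $\xi_k=\phi_{\pi(k)}(S^\pi_{\pi(k)})$, with a nonsingular triangular Jacobian. For small $t\ne0$, the implicit function theorem gives one solution $\kappa$ for each ordering. These are distinct, so they are all the solutions. Multiplying their $i$th entries, dividing by $y_N^{(N-1)!}$ and letting $t\to0$ gives $b_i=\gamma_i^{N!}$. ∎

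### C. Data-based design and its optimality

**Assumption 3.** The agents are planar, that is, $A=\bar A\otimes I_2$ and $B=\bar B\otimes I_2$, with $\bar A\in\mathbb R^{\bar n\times\bar n}$ and $\bar B\in\mathbb R^{\bar n\times\bar m}$.

This describes, for example, vehicles with the same dynamics along both axes. For $K\in\mathbb R^{\bar m\times\bar n}$ and $\kappa\in\mathbb C^N$, consider the real gains
$$K_i=K\otimes R(\kappa_i),\qquad R(z)=\begin{bmatrix}\operatorname{Re}z&-\operatorname{Im}z\\ \operatorname{Im}z&\operatorname{Re}z\end{bmatrix}. \tag{16}$$
Their norms are $\|K_i\|=|\kappa_i|\|K\|$.

Let $\bar U$, $\bar X$ and $\dot{\bar X}$ be the rows of the data that belong to one axis. By [4, Remark 2], the LMIs
$$\bar X\bar\Lambda\succ0,\qquad \dot{\bar X}\bar\Lambda+\bar\Lambda^\top\dot{\bar X}^\top\prec0 \tag{17}$$
are feasible, and $K=-\bar U\bar\Lambda(\bar X\bar\Lambda)^{-1}$ makes $\bar A-\bar BK$ Hurwitz. This $K$ does not depend on the graph.

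**Theorem 3.** Let Assumptions 1–3 hold.

1. Take $K$ from (17) and any $\kappa$ from Lemma 3. The gains (16) are synchronizing, the eigenvalues of $A_c$ are those of $\bar A-\bar BK$, and
$$\|K_i\|\le c_N^{1-N}\|K\|\gamma_i\quad\text{for all }i,\qquad \prod_i\|K_i\|=\|K\|^N\prod_i\gamma_i.$$
2. All synchronizing gains of the form (16) satisfy $\|K_i\|\ge c_Nk_0\gamma_i$ for all $i$.
3. If $\bar m=1$, then all synchronizing gains, whether or not of the form (16), satisfy $\prod_i\|K_i\|\ge c^N\prod_i\gamma_i$, where $c>0$ depends only on $(A,B)$.

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. With (16), the error dynamics become
$$\dot\delta=\big(I_N\otimes\bar A-(HD_\kappa)\otimes\bar BK\big)\delta.$$
Triangularize $HD_\kappa$, which has the same eigenvalues $z$ as $D_\kappa H$. This shows that the spectrum of $A_c$ consists of the spectra of the matrices $\bar A-z\bar BK$ and their conjugates. The first claim follows from Lemma 3 and (1).

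If (16) is synchronizing, then $A-B(K\otimes R(z))$ is Hurwitz for each such $z$. Hence $|z|\|K\|\ge k_0$, and Lemma 2 gives the second claim.

For the third claim, let $a(s)=\det(sI-\bar A)$ and $b(s)=\operatorname{adj}(sI-\bar A)\bar B$. For arbitrary gains,
$$\det(sI-A_c)=\det\Big(a(s)I_{2N}+\operatorname{blkdiag}_i\{K_i(b(s)\otimes I_2)\}(H\otimes I_2)\Big).$$
Set $s=\mu$, so that $a(\mu)=0$. Each of the $2\bar nN$ eigenvalues of $A_c$ is at distance at least $\alpha$ from $\mu$. Therefore
$$\alpha^{2\bar nN}\le(\det H)^2\prod_i\big(\|K_i\|\,\|b(\mu)\|\big)^2.$$
By (1), the claim holds with $c=\alpha^{\bar n}/\|b(\mu)\|$. ∎

**Remark 3.** Small gains have a cost. The errors $x_i-x_0$ evolve with the matrix $A_e=I_N\otimes A-\operatorname{blkdiag}_i\{BK_i\}(H\otimes I_n)$. If $Hv=\lambda v$ and $A\xi=\mu\xi$, then
$$(\mu I-A_e)(v\otimes\xi)=\lambda\operatorname{blkdiag}_i\{BK_i\}(v\otimes\xi).$$
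For synchronizing gains, $(\mu I-A_e)^{-1}=\int_0^\infty e^{-\mu t}e^{A_et}\,dt$, and hence
$$\sup_{t\ge0}\|e^{A_et}\|\ge\frac{\alpha}{\lambda\|B\|\max_i\|K_i\|}.$$
Thus, the order $1/\lambda$ cannot be improved if this overshoot must be bounded independently of the graph.

## V. EXAMPLES

### A. Weak pinning

Fix a strongly connected follower graph and $G\ne0$, and let $H=\mathcal L+\varepsilon G$ with $\varepsilon\to0$. The proper principal minors of $\mathcal L$ are positive, and
$$\det H=\varepsilon\sum_ig_i\det\mathcal L_{\mathcal N\setminus\{i\}}+O(\varepsilon^2).$$
By Definition 1, $\rho_i=\Theta(\varepsilon^{-1})$ and $\gamma_i=\Theta(\varepsilon^{-1/N})$. Also $\lambda=\Theta(\varepsilon)$, because $\max_i\rho_i\le1/\lambda\le\sum_i\rho_i$.

Consider planar agents with $\bar m=1$ that satisfy Assumption 2. By Theorem 3, the infimum of $\max_i\|K_i\|$ over *all* synchronizing gains is $\Theta(\lambda^{-1/N})$. By Theorem 1, the infimum over the solutions of (3) is $\Theta(\lambda^{-1})$. If the graph and a single axis satisfy the hypotheses of Theorem 2, then controlling the axes separately also costs $\Theta(\lambda^{-1})$. The whole improvement then comes from coupling two axes that are physically independent.

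### B. An exponential gap with unit weights

The constant $c_N$ is not explicit, so growing networks require a direct construction. Let $N=2L$. Each agent $j$ receives information from agent $j-1$, where $0$ is the leader. Agents $1,\dots,L$ also receive information from agent $N$. All weights equal one, and Assumption 1 holds.

**Theorem 4.** Let Assumptions 2 and 3 hold. There are $c,\bar c>0$, independent of $N$, such that on these graphs every solution of (3) has $\|K_{L+1}\|\ge c\,2^{N/2}$, while the same data yield synchronizing gains with $\max_i\|K_i\|\le\bar c$.

*Proof.* Let $v_j=1-2^{-j}$ for $j\le L$ and $v_j=1$ for $j>L$. The only nonzero entry of $Hv$ is $(Hv)_{L+1}=2^{-L}$. Thus $\rho_{L+1}=2^L$, and Theorem 1 gives the lower bound.

For the construction, define $f(z)=\sum_{l=1}^L(2-z)^{-l}$. Termwise comparison with $\sum_{l\ge1}(2-x)^{-l}=1/(1-x)$ gives
$$|f^{(k)}(z)|\le k!\,(1-x)^{-k-1}\qquad\text{for }\operatorname{Re}z\le x<1. \tag{18}$$
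Let $\hat f$ be the Taylor polynomial of $f$ at zero of degree $L-1$, and set
$$q(z)=\hat f(z)+\big(\tfrac12-2z\big)^L.$$
This polynomial has degree $L$, and $q(0)=1$. Choose $\kappa_1=\dots=\kappa_L=1$, and let $\kappa_{L+1},\dots,\kappa_N$ be the roots of $q$. Then $q(z)=\prod_{j>L}(1-z/\kappa_j)$.

By (18), the coefficients of $\hat f$ have modulus at most one. For $|z|\ge1$, we therefore have
$$|\hat f(z)|\le L|z|^L<\big(\tfrac32|z|\big)^L\le\big|\tfrac12-2z\big|^L.$$
Hence $|\kappa_j|\le1$ for all $j$.

Suppose that $D_\kappa H\xi=z\xi$ with $\xi\ne0$ and $\operatorname{Re}z\le1/8$. With $\xi_0=0$, the rows of this equation are
$$(2-z)\xi_j=\xi_{j-1}+\xi_N\quad(j\le L),\qquad \xi_{j-1}=(1-z/\kappa_j)\xi_j\quad(j>L).$$
They imply $\xi_N\ne0$ and $f(z)\xi_N=\xi_L=q(z)\xi_N$. Since $|z-1/4|\ge|z|$, Taylor's remainder formula and (18) give
$$2^L|z|^L\le\big|\tfrac12-2z\big|^L=|f(z)-\hat f(z)|\le(8/7)^{L+1}|z|^L.$$
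As $2^L>(8/7)^{L+1}$, this forces $z=0$, for which the middle equality fails. Thus all eigenvalues of $D_\kappa H$ have real part greater than $1/8$.

Finally, the data determine $\bar B$ by the rank condition. Add the linear constraint $\bar U\bar\Lambda=-\bar B^\top$ to (17). With $Y=\bar X\bar\Lambda$, these conditions become (6) for $(\bar A,\bar B)$, so they are feasible. They give $K=\bar B^\top Y^{-1}$, and $Y$ certifies that $\bar A-z\bar BK$ is Hurwitz whenever $\operatorname{Re}z\ge1$. The gains $K_i=K\otimes R(8\kappa_i)$ are therefore synchronizing, and $\|K_i\|\le8\|K\|$. ∎

## VI. CONCLUSIONS

For exponentially unstable agents, the block diagonal LMIs of [1] are subject to the same gain lower bounds as positive scalar coupling. For the single-input agents and undirected graphs of Theorem 2, no static design avoids these bounds. For planar agents, the smallest complex coupling gains are determined, up to factors depending on $N$ and the model, by a Shapley value of the graph. The gap to the LMIs can be exponential, at the cost of large transients. It remains open to find the growth of $1/c_N$, and to determine the smallest individual gains when the structure (16) is dropped.
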